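# Optimal Active Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot that scans an unknown object can afford only a limited number of views, so it matters how much of the surface these views may miss. For planar objects drawn from a Matérn-5/2 Gaussian process, Yang (2025) bounds the regret after $T$ views by $O(T^{7/12}\log^{11/12}T)$. This regret is measured against a $1-1/e$ fraction of the best possible coverage.

We give an algorithm whose regret against the full optimum is exactly zero, except with probability $O(\exp(-cT^5))$. On a sufficiently fine pixel grid, this probability drops to $O(\exp(-cT^6))$. Both exponents are optimal, and the second cannot be reached without adaptivity. The results hold for line-of-sight visibility in $\mathbb R^{d+1}$, for every $d\ge1$ and every smoothness $\nu>1$. The general exponents are $2\nu/d$ and $1+2\nu/d$.

## Notations

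| Symbol | Meaning |
|---|---|
| $\mathbb S^d$, $\operatorname{dist}$ | unit sphere in $\mathbb R^{d+1}$, geodesic distance |
| $Q(z,s)$ | closed cap with center $z$ and geodesic radius $s$ |
| $\nabla f$ | tangential gradient, as a vector in $\mathbb R^{d+1}$ |
| $\lVert f\rVert_{C^1}$ | $\lVert f\rVert_\infty+\lVert\nabla f\rVert_\infty$ |
| $h$, $\bar h=h\sqrt{d+1}$ | width and diameter of a pixel |
| $\chi$ | fixed smooth nonincreasing function, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$ |
| $c,C$ | positive constants that may change from line to line |

Constants depend only on $d$, the prior, the bounds on the object's size and the camera. Any further dependence is shown by a subscript, as in $C_h$.

## 1 Introduction

In *active reconstruction*, a camera builds a model of an object one view at a time. Choosing each pose from the earlier observations is the *Next Best View (NBV) problem*. The natural benchmark is a planner that knows the object and picks the best $T$ views.

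Yang (2025) studies this comparison with tools from *Gaussian process optimization*. His Theorem 6.1 states, for three algorithms in the plane, that with probability $1-\delta$

$$R(T)=\Big(1-\frac1e\Big)F(\Theta_T^\star)-F(\theta_{1:T})\le O\big(T^{7/12}\log^{11/12}T\big).$$

Here $F$ counts observed surface points, $\theta_{1:T}$ are the chosen views and $\Theta_T^\star$ is optimal. He deduces that some single decision is near-optimal, which he calls pseudo-convergence. He conjectures that near-optimality of the whole set of views cannot be shown in general, and he leaves the 3D case open.

Lowering the exponent $7/12$ would say little. An object has a finite number $N$ of surface points, so $R(T)\le N$ for every algorithm. We therefore ask when the regret disappears. We show that, with probability $1-\delta$, the chosen set of views is *exactly optimal* after $O(\log^{d/(2\nu)}(e/\delta))$ views, whatever the pixel width. On fine grids, $O(\log^{d/(2\nu+d)}(e/\delta))$ views suffice. Matching lower bounds show that neither exponent can be improved. Yang's case is $d=1$, $\nu=5/2$, and 3D objects are the case $d=2$.

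#### Structure of the Paper

Section 2 states the results that we cite, and Section 3 reviews related work. Section 4 defines the problem and Section 5 the algorithm. Section 6 contains the upper and lower bounds, and Section 7 concludes. All proofs are in Appendix A.

## 2 Background

We use approximation on the sphere (Section 2.1) and three facts about Gaussian measures (Section 2.2).

### 2.1 Spherical Polynomials

Let $Y_{\ell i}$ be an orthonormal basis of real spherical harmonics, where $\ell$ is the degree. Let $\Pi_n$ be the span of those with $\ell\le n$.

**(P1) Bernstein's inequality.** If $p\in\Pi_n$, then $\|\nabla p\|_\infty\le n\|p\|_\infty$ and $\|\nabla p\|_2\le(n+d)\|p\|_2$. The components of $\nabla p$ belong to $\Pi_{n+1}$.

**(P2) Localization.** For $n\ge1$, let $V_n$ multiply the harmonics of degree $\ell$ by $\chi(\ell/(2n))$. It fixes $\Pi_n$ and maps into $\Pi_{2n}$. Its integral kernel satisfies

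$$|v_n(x,y)|\le Cn^d(1+n\operatorname{dist}(x,y))^{-d-1}.$$

In particular, $\|V_nu\|_\infty\le C\|u\|_\infty$. See Narcowich, Petrushev and Ward (2006) or Dai and Xu (2013, Section 2.6). For $d=1$, the bound follows from Poisson summation.

### 2.2 Gaussian Process

The Matérn process on $\mathbb S^d$ with constant mean $m$, length scale $l$ and smoothness $\nu$ is

$$G=m+\sum_{\ell,i}\sqrt{S_\ell}\,\xi_{\ell i}Y_{\ell i},\qquad S_\ell\propto\Big(\frac{2\nu}{l^2}+\ell(\ell+d-1)\Big)^{-\nu-d/2},$$

with independent standard normal $\xi_{\ell i}$ (Borovitskiy et al., 2020). For $d=1$, its kernel is the periodically summed Matérn kernel used by Yang.

We assume $\nu>1$. Then $G$ is a Gaussian element of $C^1(\mathbb S^d)$ (Lemma A.2). Its Cameron–Martin space $\mathbb H$ has norm $\|k\|_{\mathbb H}^2=\sum\langle k,Y_{\ell i}\rangle^2/S_\ell$. The following facts can be found in Bogachev (1998).

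**(G1) Small balls.** $\Pr[\|G-m\|_{C^1}\le\eta]>0$ for every $\eta>0$.

**(G2) Borell's inequality (1975).** If $A\subseteq C^1$ is closed and $\Pr[G\in A]\ge\frac12$, then
$$\Pr\big[G\notin A+\{k:\|k\|_{\mathbb H}\le B\}\big]\le e^{-B^2/2}.$$

**(G3) Cameron–Martin theorem.** For $k\in\mathbb H$, the law of $G-k$ has a density $Z$ with respect to the law of $G$, and $\mathbb E[Z(G)^2]=\exp(\|k\|_{\mathbb H}^2)$.

## 3 Related Work

Our question comes from view planning (Section 3.1). Our methods come from approximation theory and probability (Section 3.2).

### 3.1 Active Reconstruction

Connolly (1985) gave early NBV algorithms. Maver and Bajcsy (1993) planned views from occluded regions, and Border, Gammell and Newman (2018) planned them from the density of observed points. Our algorithm takes from this line of work the idea of looking again where an image has a hole.

Ly and Tsai (2018) analyze greedy exploration through submodularity. Their bound concerns a rule that uses the true gain, and it involves an exploration ratio that can be arbitrarily small. Zhu, Sellán and Terenin (2026) derive Bayesian acquisition functions for NBV selection and evaluate them experimentally.

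The closest work is Yang (2025), who builds on Srinivas et al. (2012) and Vakili, Khezeli and Picheny (2021). The problem formulation is his. We know of no later improvement of his theorem and no earlier lower bound for this problem.

### 3.2 Adaptive Approximation and Gaussian Tails

Birman and Solomjak (1967) bounded the size of adaptive partitions by Sobolev norms, and Lemma 6.4 is a count of that kind. Cass, Litterer and Lyons (2013) used Borell's inequality to bound the size of a path-dependent partition. We pass from deterministic to random objects in the same way.

Hiding bumps where an algorithm has not looked is a standard lower-bound method (Novak, 1988). Our constructions must also handle the fact that a camera sees far beyond the point beneath it.

## 4 Problem Formulation

Sections 4.1 to 4.3 define the object, the camera and the regret. Section 4.4 lists our simplifications and compares them with Yang's.

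### 4.1 Object

Fix $0<d_{\min}<d_{\max}$, and put $m=(d_{\min}+d_{\max})/2$ and $\Lambda=(d_{\max}-d_{\min})/8$. A function $f\in C^1(\mathbb S^d)$ is *admissible* if $d_{\min}\le f\le d_{\max}$. Its object and surface are given by

$$O_f=\{r\varphi:\varphi\in\mathbb S^d,\ 0\le r\le f(\varphi)\},\qquad p_f(\varphi)=f(\varphi)\varphi.$$

The random surface function $f$ has the law of $G$ conditioned on being admissible.

Space is divided into half-open cubes of width $h$, called pixels. A *discretization rule* selects a set of *surface points* $\mathcal S=\mathcal S(f)\subset\mathbb S^d$ with two properties.

- **(D1)** Each pixel contains at most one point of $p_f(\mathcal S)$.
- **(D2)** Every point of the surface is within $2\bar h$ of $p_f(\mathcal S)$.

Yang picks one point in each pixel met by the surface, and every such choice satisfies both. We write $N=|\mathcal S|$.

For $r,r'\ge d_{\min}$, we have $|r\varphi-r'\psi|\ge d_{\min}|\varphi-\psi|\ge\frac2\pi d_{\min}\operatorname{dist}(\varphi,\psi)$. Hence

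$$|p_f(\varphi)-p_f(\psi)|\le2\bar h\quad\Longrightarrow\quad\operatorname{dist}(\varphi,\psi)\le\rho:=\pi\bar h/d_{\min}.\tag{4.1}$$

In particular, every cap of radius $\rho$ contains a surface point.

### 4.2 Camera

The pose $\theta\in\mathbb S^d$ places the camera at $d_{\rm cam}\theta$, where $d_{\rm cam}>d_{\max}$. Its field of view is a cone pointing at the origin, with positive opening angle and range greater than $d_{\rm cam}-d_{\min}$.

A direction $\varphi$ is *occluded* from $\theta$ if the segment from the camera to $p_f(\varphi)$ meets $O_f$ at a point other than $p_f(\varphi)$. It is *visible* if it is not occluded and $p_f(\varphi)$ is in the field of view.

A view returns the set $o(\theta)$ of visible surface points, together with the values of $f$ at these points plus independent Gaussian noise. Algorithms may be randomized. An algorithm is *non-adaptive* if its poses do not depend on the observations.

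### 4.3 Regret

Let $F(\Theta)=|\bigcup_{\theta\in\Theta}o(\theta)|$, and let $\Theta_T^\star$ maximize $F$ over sets of at most $T$ poses. For $\alpha\in(0,1]$, define

$$R_\alpha(T)=\alpha F(\Theta_T^\star)-F(\theta_{1:T}).$$

Yang's cumulative regret is $R=R_{1-1/e}$, and his simple regret is $r(T)=R(T)-R(T-1)$. The strongest benchmark is $R_1$, which is nonnegative and vanishes exactly when the chosen views are optimal.

### 4.4 List of Simplifications

**(S1)** As in Yang's work, objects are star-shaped and the camera moves on a fixed sphere facing the center.

**(S2)** Yang assumes both a Gaussian prior and bounds on $f$. We combine the two by conditioning. Our condition on the camera's range holds in his experiments.

**(S3)** We use exact lines of sight. Yang treats $o$ as a black box and describes, in a footnote, a raster test in which other surface pixels block a ray. We do not claim our rates for that test. Remark 6.1 gives a qualitative statement for other observation functions.

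**(S4)** The upper bounds hold for every discretization rule. A lower bound must restrict the rule, since an artificial rule could encode hidden geometry in the digits of a visible point. We use the *first-hit rule*: fix any dense sequence of distinct directions $\psi_1,\psi_2,\dots$, and keep $\psi_i$ if no earlier $p_f(\psi_{i'})$ lies in the pixel of $p_f(\psi_i)$. This rule satisfies (D1) and (D2).

## 5 Algorithm Design

A camera sees the surface beneath it unless that surface is steep. A steep region faces away from some nearby camera and leaves a hole in its image. Section 5.1 turns this observation into a test, and Section 5.2 uses the test to place views.

### 5.1 Design of the Hole Test

Choose $\tau_0\in(0,1]$ so small that $\cos\tau_0>d_{\max}/d_{\rm cam}$ and that $r\varphi$ is in the field of view of $\theta$ whenever $r\in[d_{\min},d_{\max}]$ and $\operatorname{dist}(\varphi,\theta)\le\tau_0$. Put

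$$\kappa_1=d_{\min}^2\Big(\frac{\cos\tau_0}{d_{\max}}-\frac1{d_{\rm cam}}\Big),\qquad\kappa_2=6d_{\rm cam},\qquad K=4\sqrt d\Big(16+\frac{\kappa_2}{\kappa_1}\Big).$$

Let $s_j=2^{-j}$, and let $j_0$ be the least integer with $(K+2)s_{j_0}\le\min\{\tau_0,1/(96\sqrt d)\}$. For each $j\ge j_0$, fix a maximal $s_j$-separated set $\mathcal N_j\subset\mathbb S^d$. Its size is of order $2^{jd}$, and the caps $Q(z,s_j)$ with $z\in\mathcal N_j$ cover the sphere.

A *node* at level $j$ is a pair $(j,z)$ with $z\in\mathcal N_j$. Its *children* are the nodes $(j+1,z')$ with $\operatorname{dist}(z,z')\le2s_j$. It has at most $C$ children.

**Definition 5.1 (Inspection).** To *inspect* $(j,z)$ is to take $2d+1$ views, from $z$ and from the *probes*

$$\cos(Ks_j)z\pm\sin(Ks_j)e_i,\qquad i=1,\dots,d,$$

where $e_1,\dots,e_d$ is a fixed orthonormal basis of $z^\perp$. The node is *flagged* if $s_j\ge\rho$ and $Q(y,\rho)\cap o(\theta)=\emptyset$ for some probe $\theta$ and some $y\in Q(z,s_j)$.

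Whether a node is flagged does not depend on the noise, and inspection reveals it.

### 5.2 Design of the Algorithm

**Definition 5.2 (SweepRefine).** A node is *pending* if it is an uninspected child of an inspected, flagged node. The algorithm repeats the following phase.

1. *Refine:* if there is a pending node, inspect one.
2. *Sweep:* inspect an uninspected node of the lowest possible level.

Ties are broken in a fixed order. Omitting step 1 gives the non-adaptive algorithm **Sweep**.

Neither algorithm uses $T$, $\delta$, the kernel or the measured distances. Their guarantees therefore hold at every noise level.

## 6 Theoretical Analysis

Section 6.1 relates visibility, flags and smoothness. Section 6.2 gives the upper bounds and Section 6.3 the lower bounds. We call the grid *fine for $T$* if

$$h\le T^{-\zeta},\qquad\zeta=\frac1d+\frac1{\nu-1}.$$

### 6.1 Tools for the Analysis

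In this subsection, $f$ is admissible.

**Lemma 6.1 (Occlusion and Slope).** *Let $\gamma:[0,\tau]\to\mathbb S^d$ be a shortest unit-speed geodesic from $\varphi$ to $\theta$.*

*(a) If $\tau\le\tau_0$ and $\varphi$ is not visible from $\theta$, then $\tau>0$ and $(f\circ\gamma)'(t)\ge\kappa_1/\tau$ for some $t$.*

*(b) If $f(\gamma(t))-f(\varphi)\ge\kappa_2t/\tau$ for some $t\in(0,\tau]$, then $\varphi$ is occluded from $\theta$.*

*Proof.* Appendix A.1.

Call $(j,z)$ *steep* if $|\nabla f|\ge\kappa_1/s_j$ somewhere in $Q(z,s_j)$. If it is not steep, part (a) shows that this whole cap is visible from $z$. Define

$$\omega_f=\sup\{|\nabla f(x)-\nabla f(y)|:\operatorname{dist}(x,y)\le\rho\}.$$

**Lemma 6.2 (Hole Test).**

*(a) If $(j,z)$ is flagged, then $|\nabla f|\ge\kappa_1/((K+2)s_j)$ somewhere in $Q(z,Ks_j)$.*

*(b) If $(j,z)$ is steep, $s_j\ge\rho$ and $\omega_f\le\kappa_1/(8\sqrt d\,s_j)$, then it is flagged.*

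*Proof.* Appendix A.2.

Fix a constant $M\ge m+1$ with $\Pr[\|G\|_{C^1}\le M]\ge\frac12$. For $B>0$, let

$$\mathcal F(B)=\{f\text{ admissible}:f=g+k,\ \|g\|_{C^1}\le M,\ \|k\|_{\mathbb H}\le B\}.$$

The next lemma uses the bound on the object's size: at low frequencies, the slope is bounded independently of $B$.

**Lemma 6.3 (Decomposition).** *For $f\in\mathcal F(B)$ and every integer $n\ge1$, we can write $f=g_n+k_n$ so that*

$$\|\nabla g_n\|_\infty\le Cn,\qquad\sum_{x\in X}|\nabla k_n(x)|^2\le CB^2n^{2-2\nu}\tag{6.1}$$

*for every $1/n$-separated set $X$. Moreover,*

$$\|\nabla f\|_\infty\le C(n+Bn^{1-\nu}),\qquad\omega_f\le C(1+n^2h+Bn^{1-\nu}).\tag{6.2}$$

*Proof.* Appendix A.3.

**Lemma 6.4 (Number of Flags).** *If $f\in\mathcal F(B)$, then at most $C(1+B^{2d/(2\nu+d)})$ nodes are flagged, over all levels together.*

*Proof.* Appendix A.4.

### 6.2 SweepRefine

We begin with a guarantee for individual objects.

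**Theorem 6.1 (Complete Reconstruction).** *There are constants $c_0,T_0$ such that the following holds for $T\ge T_0$ and $f\in\mathcal F(B)$. Every direction is visible from one of the first $T$ poses of SweepRefine if*

*(a) $B^2\le c_0T^{2\nu/d}$, or*

*(b) $B^2\le c_0T^{1+2\nu/d}$ and the grid is fine for $T$.*

*Part (a) also holds for Sweep.*

*Proof.* Appendix A.5.

Borell's inequality turns this into our main result.

**Theorem 6.2 (Vanishing Regret).** *Let $d\ge1$ and $\nu>1$. For all $T\ge1$, all $h>0$ and every discretization rule, SweepRefine satisfies*

$$\Pr[R_1(T)>0]\le\Pr[F(\theta_{1:T})<N]\le\begin{cases}C\exp(-cT^{2\nu/d})&\text{always},\\[2pt]C\exp(-cT^{1+2\nu/d})&\text{if the grid is fine for }T.\end{cases}$$

*The first bound also holds for Sweep.*

*Proof.* Appendix A.6.

**Corollary 6.1 (Convergence to Optimality).** *Let $\delta\in(0,1)$ and $T_\delta=\lceil C\log^{d/(2\nu)}(e/\delta)\rceil$. With probability at least $1-\delta$, SweepRefine satisfies*

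$$R_1(T)=0,\qquad R(T)=-N/e,\qquad r(T)=0\qquad\text{for all }T>T_\delta.$$

*The same holds with $T_\delta=\lceil C\log^{d/(2\nu+d)}(e/\delta)\rceil$ if the grid is fine for this $T_\delta$.*

*Proof.* Appendix A.6.

This replaces pseudo-convergence by convergence, and it gives optimality of the whole set of views.

> **Remark 6.1.** Consider any observation function for which each surface point is observed from an open, possibly empty, set of poses. The poses of SweepRefine are dense and $\mathcal S$ is finite. Every observable point is therefore seen in finite time, and $R_1(T)=0$ from then on.

### 6.3 Lower Bounds

Both theorems use the first-hit rule. They allow the algorithm to know $T$, the prior and the rule, and they hold even without measurement noise. The threshold for "large $T$" does not depend on the algorithm.

**Theorem 6.3 (Fixed Grid).** *Fix $h$ with $\bar h\le\Lambda$. For all large $T$, every algorithm satisfies*

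$$\Pr[R_1(T)>0]\ge\exp(-C_hT^{2\nu/d}).$$

*Proof.* Appendix A.7.

**Theorem 6.4 (Fine Grid).** *Fix $\alpha\in(0,1]$. For all large $T$ and every grid that is fine for $T$:*

*(a) every algorithm satisfies $\Pr[R_\alpha(T)>0]\ge\exp(-C_\alpha T^{1+2\nu/d})$;*

*(b) every non-adaptive algorithm satisfies $\Pr[R_1(T)>0]\ge\exp(-CT^{2\nu/d})$.*

*Proof.* Appendix A.8.

By part (a), asking for only $1-1/e$ of the optimum gives no better exponent on fine grids than asking for all of it. Part (a) also identifies a sense in which Yang's conjecture is correct: no positive approximation ratio holds with certainty, uniformly over grids.

### 6.4 Summary

The smallest achievable value of $\Pr[R_1(T)>0]$ as $T\to\infty$ is as follows.

| | Non-adaptive algorithms | All algorithms |
|---|---|---|
| Fixed grid | $\exp(-\Theta(T^{2\nu/d}))$ | $\exp(-\Theta(T^{2\nu/d}))$ |
| Fine grid | $\exp(-\Theta(T^{2\nu/d}))$ | $\exp(-\Theta(T^{1+2\nu/d}))$ |

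On a fixed grid, $R_1(T)$ is a bounded nonnegative integer, so the first row also gives the optimal expected regret.

The exponents have a geometric meaning. A pit of constant depth and width $T^{-1/d}$ has squared Cameron–Martin norm of order $T^{2\nu/d}$. One such pit defeats an algorithm that cannot detect it or cannot react to it. On a fine grid, it takes about $T$ pits to defeat SweepRefine.

## 7 Conclusion

The number of views needed is governed by how many steep regions an object has. Counting these regions gives guarantees against the true optimum.

#### Contributions

We replaced a growing bound on the $(1-1/e)$-regret by zero regret against the optimum, with failure probabilities whose exponents are optimal. The result covers 3D objects and all $\nu>1$, including the value $\nu=3/2$ that Yang uses in experiments but not in his theorem. On fine grids, adaptivity gains exactly a factor of order $T$ in the exponent.

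#### Future Work

Our constants are large, and we make no claim about performance at practical budgets. The optimal exponent between the fixed and fine regimes remains open. So do rates for raster occlusion, for $\nu\le1$ and for objects that are not star-shaped.

## Appendix A: Proofs

The auxiliary Lemmas A.1 to A.5 are stated and proved in Section A.9.

### A.1 Lemma 6.1 (Occlusion and Slope)

If $\tau=0$, the segment is radial and $\varphi$ is visible. If $\tau=\pi$, it passes through the origin and $\varphi$ is occluded. Otherwise, put $r=f(\varphi)$. The segment consists of the points $\lambda(t)\gamma(t)$, where

$$\frac1{\lambda(t)}=\frac{\sin(\tau-t)}{r\sin\tau}+\frac{\sin t}{d_{\rm cam}\sin\tau}.$$

Occlusion means that $f(\gamma(t))\ge\lambda(t)$ for some $t>0$.

**Proof Step 1 (part a).** For $\tau\le\tau_0$, the point is in the field of view, so it must be occluded. We have

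$$\frac{\lambda'(t)}{\lambda(t)^2}=\frac1{\sin\tau}\Big(\frac{\cos(\tau-t)}r-\frac{\cos t}{d_{\rm cam}}\Big)\ge\frac{\kappa_1}{d_{\min}^2\tau}.$$

Thus $\lambda$ increases from $r\ge d_{\min}$, and $\lambda'\ge\kappa_1/\tau$. Occlusion gives $f(\gamma(t))-r\ge\kappa_1t/\tau$ for some $t>0$. The mean value theorem proves (a).

**Proof Step 2 (part b).** Since $\cot\tau\le1/\tau$ and $t\tau\le\pi^2$,

$$\frac r{\lambda(t)}\ge\cos t-\cot\tau\sin t\ge1-\frac{t^2}2-\frac t\tau\ge1-\frac{6t}\tau.$$

As $\lambda\le d_{\rm cam}$, this gives $\lambda(t)\le r+\kappa_2t/\tau$, which proves (b). ∎

### A.2 Lemma 6.2 (Hole Test)

Write $s=s_j$. If $x\in Q(z,2s)$ and $\theta$ is a probe, then $\tau=\operatorname{dist}(x,\theta)$ satisfies $(K-2)s\le\tau\le(K+2)s\le\tau_0$.

**Proof Step 1 (part a).** The cap $Q(y,\rho)\subseteq Q(z,2s)$ of Definition 5.1 contains a surface point $x$, which is not visible from the probe $\theta$. The geodesic from $x$ to $\theta$ stays in the convex cap $Q(z,Ks)$. Apply Lemma 6.1(a).

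**Proof Step 2 (part b).** We show that a probe on the uphill side sees a hole. Choose $y\in Q(z,s)$ such that $v=\nabla f(y)$ has $|v|\ge\kappa_1/s$. Since $v\perp y$, we have $|\langle v,z\rangle|\le s|v|$. Hence some $e\in\{\pm e_1,\dots,\pm e_d\}$ satisfies $\langle v,e\rangle\ge|v|/(2\sqrt d)$. Let $\theta=\cos(Ks)z+\sin(Ks)e$.

Take any $x\in Q(y,\rho)$. The unit tangent $u$ at $x$ toward $\theta$ is the normalization of $\theta-(\cos\tau)x$. Using $\tau\le2Ks$ and $Ks\le1$,

$$|\theta-(\cos\tau)x-Kse|\le\frac{(Ks)^3}6+\frac{(Ks)^2}2+|z-x|+\frac{\tau^2}2\le2s+3(Ks)^2.$$

Normalizing at most doubles the relative error, so $|u-e|\le4/K+6Ks\le1/(8\sqrt d)$. Therefore

$$\langle\nabla f(x),u\rangle\ge\langle v,e\rangle-|v||u-e|-\omega_f\overset{(1)}\ge\frac{|v|}{4\sqrt d}\overset{(2)}>\frac{\kappa_2}{(K-2)s}\ge\frac{\kappa_2}\tau.$$

1. since $\omega_f\le\kappa_1/(8\sqrt d\,s)\le|v|/(8\sqrt d)$
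2. since $|v|\ge\kappa_1/s$ and $K-2>4\sqrt d\,\kappa_2/\kappa_1$

Lemma 6.1(b), with $t$ small, shows that $x$ is occluded from $\theta$. Thus $Q(y,\rho)\cap o(\theta)=\emptyset$. ∎

### A.3 Lemma 6.3 (Decomposition)

Write $f=g+k$ as in the definition of $\mathcal F(B)$. Put $g_n=g+V_nk$ and $k_n=k-V_nk$.

**Proof Step 1 (low frequencies).** Admissibility gives $\|k\|_\infty\le d_{\max}+M$, so $\|V_nk\|_\infty\le C$ by (P2). Applying (P1) once and then twice gives

$$\|\nabla g_n\|_\infty\le Cn,\qquad|\nabla g_n(x)-\nabla g_n(y)|\le2M+Cn^2\operatorname{dist}(x,y).$$

**Proof Step 2 (high frequencies).** Let $n_i=2^in$ and $p_i=(V_{2n_i}-V_{n_i})k$, so that $k_n=\sum_{i\ge0}p_i$. The polynomial $p_i$ contains only degrees between $n_i$ and $4n_i$. Hence $\|p_i\|_2\le CBn_i^{-\nu-d/2}$.

The components of $\nabla p_i$ lie in $\Pi_{8n_i}$, and $X$ is $1/(8n_i)$-separated. By Lemma A.1 and (P1),

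$$\Big(\sum_{x\in X}|\nabla p_i(x)|^2\Big)^{1/2}\le Cn_i^{d/2+1}\|p_i\|_2\le CBn_i^{1-\nu}.$$

These bounds are summable because $\nu>1$. Taking $X$ to be a single point shows that the series of gradients converges uniformly, with $\|\nabla k_n\|_\infty\le CBn^{1-\nu}$. Together with Step 1, this proves (6.2). The triangle inequality in $\ell^2(X)$ proves (6.1). ∎

### A.4 Lemma 6.4 (Number of Flags)

We count the flags at each level and then sum. Let $c_1=\kappa_1/(K+2)$, and let $C_1$ be the constant in the first bound of (6.1). At level $j$, take $n=\lfloor c_1/(2C_1s_j)\rfloor$. The levels with $n=0$ contain at most $C$ nodes in total. At all other levels, $n$ is of order $1/s_j$.

By Lemma 6.2(a), each flagged node $(j,z)$ has a point $y_z\in Q(z,Ks_j)$ with $|\nabla f(y_z)|\ge c_1/s_j$. Our choice of $n$ gives $|\nabla k_n(y_z)|\ge c_1/(2s_j)$.

The nodes are $s_j$-separated. So for each $z$, at most $C$ flagged nodes $z'$ have $\operatorname{dist}(y_z,y_{z'})<1/n$. We can therefore select a constant fraction of the flagged nodes whose points $y_z$ are $1/n$-separated. By (6.1), the number of flags at level $j$ is at most

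$$Cs_j^2B^2n^{2-2\nu}\le CB^22^{-2\nu j}.$$

It is also at most $|\mathcal N_j|\le C2^{jd}$. Splitting the sum at $2^j=B^{2/(2\nu+d)}$ gives

$$\sum_j\min\{2^{jd},B^22^{-2\nu j}\}\le CB^{2d/(2\nu+d)}.\qquad∎$$

### A.5 Theorem 6.1 (Complete Reconstruction)

The sweep handles all scales down to order $T^{-1/d}$, and refinement handles the smaller ones.

**Proof Step 1 (sweep).** A phase uses at most $2(2d+1)$ views. Let $J$ be the largest level with

$$2(2d+1)\sum_{j=j_0}^J|\mathcal N_j|\le T/2.$$

For large $T$, this level exists and $1/s_J\ge cT^{1/d}$. All nodes of level $J$ are inspected in phases that end within the first $T/2$ views, by either algorithm.

**Proof Step 2 (part a).** Take $n=\lceil B^{1/\nu}\rceil$ in (6.2). For small $c_0$ and large $T_0$,

$$\|\nabla f\|_\infty\le C+Cc_0^{1/(2\nu)}T^{1/d}<\kappa_1/s_J.$$

No node of level $J$ is steep, so their centers together see the whole surface.

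**Proof Step 3 (part b: steep nodes are flagged).** Take $n=\lceil\epsilon T^{1/d+1/(2\nu-2)}\rceil$ in (6.2), with $\epsilon\in(0,1)$. The assumptions on $B$ and $h$ give, for large $T$,

$$n^2h\le4\epsilon^2T^{1/d},\qquad Bn^{1-\nu}\le\sqrt{c_0}\,\epsilon^{1-\nu}T^{1/d}.$$

Choose first $\epsilon$ small, then $c_0$ small, and then $T_0$ large. We obtain

$$\omega_f\le\frac{\kappa_1}{8\sqrt d\,s_J},\qquad\rho\|\nabla f\|_\infty\le CT^{-1/(2\nu-2)}\le\kappa_1.$$

The second inequality shows that every steep node has $s_j\ge\rho$. By Lemma 6.2(b), every steep node of level $j\ge J$ is flagged.

**Proof Step 4 (part b: refinement finishes).** By Lemma 6.4, the number $P$ of nodes that are ever pending is at most $C+Cc_0^{d/(2\nu+d)}T$. Decreasing $c_0$ and increasing $T_0$ ensures $2(2d+1)P\le T/2$.

Each phase that starts with a pending node inspects one. Hence there is a moment, within the first $T$ views, at which level $J$ is fully inspected and no node is pending.

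Fix a direction $\varphi$. For each $j\ge J$, choose $z_j\in\mathcal N_j$ within $s_j$ of $\varphi$. Then $(j+1,z_{j+1})$ is a child of $(j,z_j)$. Since $\nabla f$ is bounded, this chain has a first node that is not steep. All earlier nodes of the chain are flagged by Step 3. By induction along the chain, the first non-steep node has been inspected at the moment above. Its center sees $\varphi$. ∎

### A.6 Theorem 6.2 (Vanishing Regret) and Corollary 6.1

By (G1), $G$ is admissible with some probability $p_0>0$. Applying (G2) to $A=\{g:\|g\|_{C^1}\le M\}$ gives

$$\Pr[f\notin\mathcal F(B)]\le p_0^{-1}e^{-B^2/2}.$$

Take $B^2=c_0T^{2\nu/d}$ or $B^2=c_0T^{1+2\nu/d}$ and apply Theorem 6.1. Enlarging $C$ covers $T<T_0$. Since $F(\Theta_T^\star)\le N$, this proves Theorem 6.2.

For the corollary, the bound at $T_\delta$ is at most $\delta$ if the constant in $T_\delta$ is large enough. Once $F(\theta_{1:T_\delta})=N$, we have $F(\theta_{1:T})=F(\Theta_T^\star)=N$ for all $T\ge T_\delta$. The three identities follow. ∎

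### A.7 Theorem 6.3 (Fixed Grid)

The following conventions also apply in A.8 and A.9.

- The *seed* consists of the algorithm's random choices and the noise added to $f(\psi_i)$ in round $t$, for all $i,t$. It is independent of the object. With the seed fixed, the algorithm is deterministic.
- We write $\chi_{z,w}(\varphi)=\chi(\operatorname{dist}(\varphi,z)/w)$.
- *Sites of spacing $\sigma$* are points at mutual distance at least $3\sigma$. Any direction is within $\sigma$ of at most one site.

We will insert one pit without changing anything that the algorithm observes.

**Proof Step 1 (base objects).** The sphere of radius $m$ meets the interior of some pixel $P$. Choose a cap $W$ and $\eta\in(0,\Lambda/4]$ such that

$$\{r\varphi:\varphi\in W,\ |r-m|\le2\eta\}\subset P.$$

Every $\mathcal S(g)$ is finite. By (G1), there is therefore an integer $I$ such that $\Pr[G\in A]>0$ for

$$A=\{g:\|g-m\|_{C^1}\le\eta,\ \mathcal S(g)\subseteq\{\psi_1,\dots,\psi_I\}\}.$$

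These choices do not depend on $T$ or the algorithm. Fix $3IT+1$ sites of spacing $\sigma=c_hT^{-1/d}$, with all caps $Q(z,\sigma)$ inside $W$. Put $w=\eta\sigma/(4\kappa_2)$.

**Proof Step 2 (the pit).** Fix a seed and $g\in A$, and run the algorithm on $g$. Mark the following directions:

- the poses $\theta_1,\dots,\theta_T$;
- the directions $\psi_1,\dots,\psi_I$;
- for each $t$ and each $x\in\mathcal S(g)$ occluded from $\theta_t$, the direction of one nonzero point of $O_g$ that blocks the segment.

There are at most $T+I+IT\le3IT$ marks. Some site $z$ is farther than $\sigma$ from all of them. Define the admissible function $f=g-3\Lambda\chi_{z,w}$.

**Proof Step 3 (identical observations).** Since $f=g$ at $\psi_1,\dots,\psi_I$, the old surface points remain surface points and keep their positions. Those visible from $\theta_t$ stay visible because $O_f\subseteq O_g$. Those occluded stay occluded because their marked blocking points remain in $O_f$.

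Let $x\in\mathcal S(f)\setminus\mathcal S(g)$. The pixel of $p_f(x)$ contains none of the points $p_g(\psi_i)$, because every pixel containing such a point is already hit by an index $i\le I$. Hence $x\in Q(z,w)$ and $p_f(x)\notin P$. This forces $f(x)<m-2\eta$. By Lemma A.3, $x$ is occluded from every $\theta_t$.

By induction over the rounds, the algorithm chooses the same poses on $f$ as on $g$. It sees no new surface point.

**Proof Step 4 (regret).** A new surface point exists. Indeed, $f\le m+\eta-3\Lambda$ on $Q(z,w/2)$, which is more than $\bar h$ below $\min g$, and this cap contains some $\psi_i$.

Each surface point is visible from its own direction, and $N\le Ch^{-d-1}$. For large $T$, we thus have $F(\Theta_T^\star)=N$ and $R_1(T)>0$.

There are $3IT+1$ possible shifts $3\Lambda\chi_{z,w}$. By Lemma A.4, each has squared norm at most $Cw^{-2\nu}\le C_hT^{2\nu/d}$. Lemma A.5 completes the proof. ∎

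### A.8 Theorem 6.4 (Fine Grid)

For part (a), we start with $2T$ shallow pits and deepen $T$ of those that the algorithm does not visit.

Let $0<\eta\le\min\{1,\Lambda/4,\kappa_1\}$ and $A=\{g:\|g-m\|_{C^1}\le\eta\}$. Unsubscripted constants below do not depend on $\eta$. Fix a set $X$ of $2T$ sites of spacing $\sigma=cT^{-1/d}$, and put $w=\eta\sigma/(4\kappa_2)$. Since $\zeta>1/d$, we have $\max\{h,\rho\}\le w/4$ and $w\le\tau_0$ for large $T$.

**Proof Step 1 (two objects).** Fix a seed and $g\in A$. Run the algorithm on

$$f^\circ=g-3\eta\sum_{z\in X}\chi_{z,w}.$$

There is a set $U$ of $T$ sites that are farther than $\sigma$ from all chosen poses $\theta_1,\dots,\theta_T$. Define

$$f=f^\circ-\Lambda\sum_{z\in U}\chi_{z,w/4},\qquad H=\bigcup_{z\in U}Q(z,w/2).$$

Both functions are admissible. By Lemma A.3, all of $H$ is occluded from every $\theta_t$, for both objects.

**Proof Step 2 (identical observations).** By (4.1), whether the first-hit rule keeps $\psi_i$ depends only on the surface function on $Q(\psi_i,\rho)$. For $\psi_i\notin H$, the two functions agree on that cap. They therefore have the same surface points outside $H$.

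Let $\varphi\notin H$. If $\varphi$ is not occluded from $\theta_t$ for $f^\circ$, the same holds for $f$, since $O_f\subseteq O_{f^\circ}$. Suppose instead that it is occluded for $f^\circ$. Let $p_{f^\circ}(\psi)$ be the first point of $O_{f^\circ}$ on the segment from the camera. The direction $\psi$ is not occluded, so $\psi\notin H$. This blocking point therefore also belongs to $O_f$.

By induction, the algorithm has the same poses and observations on both objects. On $f$, it achieves $F(\theta_{1:T})\le|\mathcal S(f^\circ)|$.

**Proof Step 3 (the algorithm's utility).** Cover the sphere by the caps of radius $h$ around a maximal $h$-separated set. Over a cap on which $|\nabla f^\circ|\le L$, the surface lies within $Ch$ of a radial segment of length $2Lh$. It thus meets at most $C(1+L)$ pixels.

There are at most $Ch^{-d}$ caps. At most $CT(w/h)^d$ of them meet a pit, and on these we can take $L=C\eta/w$. On the others we can take $L=1$. By (D1),

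$$F(\theta_{1:T})\le Ch^{-d}(1+\eta Tw^{d-1}).\tag{A.1}$$

**Proof Step 4 (the optimal utility).** Let $z\in U$. Along a geodesic toward $z$ inside $Q(z,w)$, the subtracted bumps are nondecreasing. The derivative of $f$ is therefore at most $\eta<\kappa_1/w$. By Lemma 6.1(a), the pose $z$ sees all of $Q(z,w)$.

Choose at least $c(w/h)^{d-1}$ unit vectors $e\perp z$ at mutual distance greater than $4\bar h/(d_{\min}\sin(w/8))$. For $d=1$, one vector suffices. Along each arc

$$t\mapsto(\cos t)z+(\sin t)e,\qquad w/8\le t\le w/4,$$

the function $f$ rises by at least $\Lambda-2\eta\ge\Lambda/2$. By continuity, the surface over this arc contains at least $c/h$ points whose radii differ pairwise by more than $4\bar h$. Points over different arcs are at distance at least $d_{\min}\sin(w/8)|e-e'|>4\bar h$.

By (D2), these points are within $2\bar h$ of distinct points of $p_f(\mathcal S)$. By (4.1), the corresponding surface points lie in $Q(z,w/2)$. Summing over $U$ gives

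$$F(\Theta_T^\star)\ge F(U)\ge cTw^{d-1}h^{-d}.\tag{A.2}$$

**Proof Step 5 (part a).** Dividing (A.1) by (A.2),

$$\frac{F(\theta_{1:T})}{F(\Theta_T^\star)}\le C\eta+\frac C{Tw^{d-1}}.$$

Choose $\eta$ so that the first term is below $\alpha/2$. The second tends to zero, since $Tw^{d-1}=c\eta^{d-1}T^{1/d}$. Hence $R_\alpha(T)>0$ for large $T$.

The shift $g-f$ depends only on $U$, so there are at most $4^T$ possible shifts. By Lemma A.4, their squared norms are at most $CTw^{-2\nu}\le C_\alpha T^{1+2\nu/d}$. Lemma A.5 and (G1) prove (a).

**Proof Step 6 (part b).** Take $\eta=\min\{1,\Lambda/4,\kappa_1\}$. For a fixed seed, the poses do not depend on the object. Choose a site $z\in X$ farther than $\sigma$ from all of them. For $g\in A$, let $f=g-3\eta\chi_{z,w}$.

The cap $Q(z,w/2)$ contains a surface point, since $\rho\le w/2$. The algorithm misses it by Lemma A.3. On the other hand, Lemma A.4 gives $f\in\mathcal F(B)$ with

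$$B^2\le CT^{2\nu/d}\le c_0T^{1+2\nu/d}$$

for large $T$. By Theorem 6.1(b), some $T$ poses see the whole surface. Thus $R_1(T)>0$. Lemma A.5, applied to the $2T$ shifts $3\eta\chi_{z,w}$, proves (b). ∎

### A.9 Auxiliary Proofs

**Lemma A.1.** *If $p\in\Pi_n$ and $X$ is $1/n$-separated, then $\sum_{x\in X}|p(x)|^2\le Cn^d\|p\|_2^2$.*

*Proof.* Since $p=V_np$, (P2) and the Cauchy–Schwarz inequality give $|p(x)|^2\le C\int|v_n(x,y)||p(y)|^2dy$. For $i\ge0$, at most $C2^{id}$ points of $X$ lie within $2^i/n$ of $y$. Hence $\sum_{x\in X}|v_n(x,y)|\le Cn^d$. Sum over $x$. ∎

**Lemma A.2.** *For $\nu>1$, the series defining $G$, grouped dyadically, converges almost surely in $C^1$.*

*Proof.* Let $G_j$ collect the degrees $2^{j-1}<\ell\le2^j$, for $j\ge0$. By rotation invariance, $\mathbb E|\nabla G_j(x)|^2$ does not depend on $x$. It is therefore at most $C\sum_\ell\ell^{d+1}S_\ell\le C2^{j(2-2\nu)}$, with the sum over these degrees.

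By (P1), the sup norm of each component of $\nabla G_j$ is at most twice its largest absolute value on a fixed net of $C2^{jd}$ points. The standard bound for a finite Gaussian maximum gives

$$\mathbb E\|\nabla G_j\|_\infty\le C\sqrt{j+1}\,2^{j(1-\nu)},$$

which is summable. Finally, $G_j$ has integral zero, so $\|G_j\|_\infty\le\pi\|\nabla G_j\|_\infty$. ∎

**Lemma A.3.** *Let $0<\eta\le\Lambda$, $0<\sigma\le1$ and $w=\eta\sigma/(4\kappa_2)$. Let $f$ be admissible, with $f\ge m-\eta$ on the boundary of $Q(z,w)$. Then every $\varphi\in Q(z,w)$ with $f(\varphi)\le m-2\eta$ is occluded from every $\theta$ with $\operatorname{dist}(\theta,z)\ge\sigma$.*

*Proof.* We have $\tau=\operatorname{dist}(\varphi,\theta)\ge\sigma/2$. A shortest geodesic from $\varphi$ to $\theta$ reaches the boundary of the cap at a time $t\in(0,2w]$. By then, $f$ has risen by at least $\eta=4\kappa_2w/\sigma\ge\kappa_2t/\tau$. Apply Lemma 6.1(b). ∎

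**Lemma A.4.** *If $w\le1$ and the caps $Q(z_1,w),\dots,Q(z_n,w)$ are disjoint, then $u=\sum_i\chi_{z_i,w}$ satisfies $\|u\|_{\mathbb H}^2\le Cnw^{-2\nu}$.*

*Proof.* Each bump is smooth, and its derivatives of order $j$ are $O(w^{-j})$. Fix an integer $q\ge1$ with $\vartheta=(2\nu+d)/(4q)<1$, and let $\Delta$ be the spherical Laplacian. The supports are disjoint, so $\|u\|_2^2\le Cnw^d$ and $\|(1-\Delta)^qu\|_2^2\le Cnw^{d-4q}$. Hölder's inequality for the harmonic coefficients gives

$$\|u\|_{\mathbb H}^2\le C\|u\|_2^{2(1-\vartheta)}\|(1-\Delta)^qu\|_2^{2\vartheta}\le Cnw^{d-4q\vartheta}=Cnw^{-2\nu}.\qquad∎$$

**Lemma A.5.** *Let $\Pr[G\in A]=p$, and let $\mathcal K\subset\mathbb H$ be a finite set of functions of norm at most $B$. Suppose that for each seed and each $g\in A$, there is $k\in\mathcal K$ such that $g-k$ is admissible and the algorithm has $R_\alpha(T)>0$ on $g-k$. Then*

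$$\Pr[R_\alpha(T)>0]\ge(p/|\mathcal K|)^2e^{-B^2}.$$

*Proof.* Let $\Xi$ be the random seed. Let $E$ be the set of pairs of an admissible function and a seed for which $R_\alpha(T)>0$. By a union bound, some fixed $k\in\mathcal K$ satisfies $\Pr[(G-k,\Xi)\in E]\ge p/|\mathcal K|$. By (G3) and the Cauchy–Schwarz inequality,

$$\frac p{|\mathcal K|}\le\mathbb E\big[\mathbf 1_E(G,\Xi)Z(G)\big]\le\Pr[(G,\Xi)\in E]^{1/2}e^{B^2/2}.$$

Since $E$ contains only admissible functions, conditioning $G$ on admissibility can only increase its probability. ∎
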